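\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Function approximation with binary and ternary ReLU networks via maxima of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Beknazaryan's theorem on the approximation of $\beta$-H\"older functions by binary and sparse ternary ReLU networks. The function is replaced by a maximum of polynomials of fixed degree, so no partition of unity is needed and the network performs only a bounded number of multiplications. The depth, width and sparsity are those of the original theorem, and the error term $N2^{-m}$ improves to $4^{-m}$.
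\end{abstract}

\section{Introduction}

Neural networks whose weights take only two or three values are cheap to store and to evaluate, and it is natural to ask how much expressive power they lose. Approximation bounds for such networks were obtained in \cite{DLXS} and \cite{GL}. Beknazaryan \cite{B2} proved that ReLU networks with weights $\{0,\pm1/2\}$ or $\{\pm1/4\}$, of depth $O(\log(1/\varepsilon))$ and width $O(\varepsilon^{-d/\beta})$, approximate $\beta$-H\"older functions on $[0,1]^d$ within $\varepsilon$. In the ternary case $O(\varepsilon^{-d/\beta}\log(1/\varepsilon))$ nonzero weights suffice.

The proof of that theorem extends over three papers. In \cite{SH}, following \cite{Y}, local Taylor polynomials are glued by a partition of unity. Each of the $N$ grid points gets a subnetwork approximating its hat function and another one multiplying the hat function by the Taylor polynomial, and the $N$ errors are added up. In \cite{B1} this network is rebuilt with weights $\{0,\pm1/2,\pm1,2\}$, and in \cite{B2} the result is converted to ternary and binary weights. Other constructions localize by identifying the grid cell of the input, retrieving its Taylor coefficients and repairing the output near the cell boundaries; see \cite{Na} for a recent account with sharp rates for real weights.

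Here the network does not localize at all. We subtract an even-degree penalty from each Taylor polynomial, so that it nowhere exceeds the target function by much, and take the maximum of the resulting polynomials. The network computes one fixed list of monomials, forms linear combinations of them, and outputs the largest. The only external result used in the proof is Taylor's formula.

The envelope idea goes back to McShane's extension formula \cite{Mc}. The closest work we know is that of Bal\'azs \cite{Ba}, who approximates Lipschitz functions by maxima of affine functions of nonlinear features. For $\beta\le2$ our envelope is the familiar maximum of paraboloids (cf.\ \cite{Ba}, \cite{FM}). Our contribution is to use such an envelope for every $\beta$ in place of the partition of unity. The remaining tools are known, and we reprove them in the form we need. They are the sawtooth approximation of squares and products \cite{Y}, its use for monomials \cite{SH}, the digit expansion of real weights \cite{DLXS}, \cite{B1}, and the copying of neurons together with the binary input layer \cite{B2}.

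\textit{Notation.} We write $|\cdot|_\infty$ for the maximum norm of a vector, $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^d$, and $a\lor b=\max\{a,b\}$. From now on, constants implied by $O(\cdot)$ depend only on $\beta$, $d$ and the H\"older radius $K$.

\section{Approximation with binary and ternary ReLU networks}

Let $\sigma(t)=t\lor0$ act on vectors coordinate by coordinate. For $\bp=(p_0,\dots,p_{L+1})$ with $p_0=d+1$ and $p_{L+1}=1$, and for $\cA\subset\mathbb{R}$, let $\cF_\cA(L,\bp)$ be the set of functions
$$\bx\mapsto W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_0(1,\bx))\cdots\big),\qquad \bx\in[0,1]^d,$$
with $W_i\in\cA^{p_{i+1}\times p_i}$. The depth $L$ is thus the number of hidden layers. Allowing at most $s$ nonzero weights gives the subset $\cF_\cA(L,\bp,s)$. For $\beta,K>0$ the H\"older ball $\mathcal{C}^\beta_d(K)$ consists of the functions $f:[0,1]^d\to\mathbb{R}$ with
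$$\sum_{|\bal|<\beta}\|\partial^{\bal}f\|_\infty+\sum_{|\bal|=\lfloor\beta\rfloor}\ \sup_{\bx\ne\by}\frac{|\partial^{\bal}f(\bx)-\partial^{\bal}f(\by)|}{|\bx-\by|_\infty^{\beta-\lfloor\beta\rfloor}}\le K,$$
where, as in \cite{SH}, $\lfloor\beta\rfloor$ is the largest integer strictly smaller than $\beta$.\footnote{If one reads $\lfloor\beta\rfloor=\beta$ for integer $\beta$, the derivatives of order $\beta$ are bounded by $3K$ by the mean value theorem. The only change is then to replace $K$ by $3e^dK$ in the statement and proof of Lemma \ref{envelope}.}

Given $m$ and $N$, put $h=1+\lceil\log_2(d\lor\beta)\rceil$. The size parameters of \cite{B2} are
\begin{align*}
L&=16+2h(m+5)+8\log_2(N^{\beta+d}Ke^d),\\
P&=\Big[2\big(1+d+(2\beta)^dN+2\log_2(N^{\beta+d}Ke^d)\big)\Big]\lor\Big[2^d6(d+\lceil\beta\rceil)N\Big],\\
s&=141(d+\beta+1)^{3+d}LP.
\end{align*}
As is implicit there, the depth $L$ is nonnegative, and $L$ and $P$ are rounded to integers. The direction of rounding does not matter.

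\begin{theorem}\label{main}
Let $f_0\in\mathcal{C}^\beta_d(K)$, and let $m\ge1$ and $N\ge(\beta+1)^d\lor(K+1)e^d$ be integers. There are
$$f_1\in2^{-(L+3)}\cdot\cF_{\{0,\pm1\}}(L+2,\bp',s')\qquad\text{and}\qquad f_2\in4^{-(L+6)}\cdot\cF_{\{\pm1\}}(L+5,\bp'')$$
with $|\bp'|_\infty=4P$, $|\bp''|_\infty=32P$ and $s'\le16s+20(d+1)$, such that
$$\|f_i-f_0\|_\infty\le C\big(4^{-m}+N^{-\beta/d}\big),\qquad i=1,2,$$
where $C$ depends only on $\beta$, $d$ and $K$.
\end{theorem}

\begin{remark}
Theorem 2.2 of \cite{B2} is the same statement with $N2^{-m}$ in place of the smaller term $4^{-m}$. The factor $N$ there comes from summing the errors over the grid. It disappears here because the error of a maximum is at most the largest error of its terms.
\end{remark}

\section{Regression with sparse ternary ReLU networks}

We record the statistical consequence, which is derived as in \cite{B2}. Let $K\ge1$ and $f_0\in\mathcal{C}^\beta_d(K)$. We observe $n\ge2$ iid pairs $(\bX_i,Y_i)$ with $\bX_i\in[0,1]^d$ and $Y_i=f_0(\bX_i)+\epsilon_i$, where $\epsilon_i$ is standard normal and independent of $\bX_i$. Take
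$$m=\lceil\log_2n\rceil,\qquad N=\big\lceil(\beta+1)^d\lor(K+1)e^d\lor n^{\frac{d}{2\beta+d}}\big\rceil.$$
Let $\cG_n$ consist of all ternary networks with the scaling, depth, width and sparsity allowed for $f_1$ in Theorem \ref{main}, with outputs truncated to $[-K,K]$. No truncation is made in \cite{B2}; we include it because the oracle inequality of \cite{SH} assumes a uniformly bounded class.

\begin{corollary}\label{reg}
If $\hat f_n$ minimizes $\sum_{i=1}^n(Y_i-f(\bX_i))^2$ over $f\in\cG_n$, and $\bX$ is a copy of $\bX_1$ independent of the sample, then
$$\mathbb{E}\big[(\hat f_n(\bX)-f_0(\bX))^2\big]=O\big(n^{-\frac{2\beta}{2\beta+d}}\log^2n\big).$$
\end{corollary}

\section{Proofs}

Let $M=2^k$, where the integer $k\ge1$ will be chosen at the end. Let $G=\{0,\frac1M,\dots,\frac{M-1}{M}\}^d$, and let $q$ be the least even integer with $q\ge\beta$. Then $q<\beta+2$ and $q\le2^h$.

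\begin{lemma}\label{envelope}
There are polynomials $Q_\ba$, $\ba\in G$, of degree at most $q$ and with coefficients $O(M^2)$, such that
$$\Big\|\max_{\ba\in G}Q_\ba-f_0\Big\|_\infty\le(d+1)KM^{-\beta}.$$
\end{lemma}

\begin{proof}
Let $\tau_\ba$ be the Taylor polynomial of $f_0$ at $\ba$ of order $\lfloor\beta\rfloor$. Its coefficients are $O(1)$. By Taylor's formula, for some $\by$ on the segment from $\ba$ to $\bx$,
$$|f_0(\bx)-\tau_\ba(\bx)|=\bigg|\sum_{|\bal|=\lfloor\beta\rfloor}\big(\partial^{\bal}f_0(\by)-\partial^{\bal}f_0(\ba)\big)\frac{(\bx-\ba)^{\bal}}{\bal!}\bigg|\le K|\bx-\ba|_\infty^\beta.$$
Define
$$Q_\ba(\bx)=\tau_\ba(\bx)-KM^{q-\beta}\sum_{i=1}^d(x_i-a_i)^q.$$
With $\rho=M|\bx-\ba|_\infty$ we get
$$-\rho^\beta-d\rho^q\le\frac{Q_\ba(\bx)-f_0(\bx)}{KM^{-\beta}}\le\rho^\beta-\rho^q.$$
The right side is at most $1$ for every $\ba$, because $q\ge\beta$. Each $\bx\in[0,1]^d$ has a grid point $\ba$ with $\rho\le1$, and for that point the left side is at least $-(d+1)$.
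\end{proof}

We compute this maximum in steps. A \textit{step} is a map $\bz\mapsto A\,\sigma(B\bz)$, where $A$ and $B$ have $O(M^d)$ rows, columns and nonzero entries, and all entries lie in $\frac12\mathbb{Z}$ and are $O(1)$. We have
$$\tfrac14z=\tfrac12\sigma(\tfrac z2)-\tfrac12\sigma(-\tfrac z2),\qquad \tfrac14|z|=\tfrac12\sigma(\tfrac z2)+\tfrac12\sigma(-\tfrac z2),\qquad z\lor z'=z+\sigma(z'-z).$$
Hence one step can produce $O(M^d)$ outputs, each of which is either the maximum of two inputs or a combination of $O(1)$ terms $z_i$, $|z_i|$ with coefficients in $\frac14\mathbb{Z}$ of size $O(1)$. All steps below are of this kind.

\begin{lemma}\label{steps}
There is a composition $g$ of $T\le h(m+2)+2+4(\beta+d)k$ steps such that $|g(1,\bx)-f_0(\bx)|=O(4^{-m}+M^{-\beta})$ for all $\bx\in[0,1]^d$.
\end{lemma}

\begin{proof}
\textit{Monomials.} Put $\eta=4^{-(m+k)}=4^{-m}M^{-2}$. Given $u\in[-1,1]$, start from $(t,r,S)=(u,1,1)$ and apply $m+k$ times the step
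$$(t,r,S)\mapsto\Big(\frac{|t|}2-\frac r4,\ \frac r4,\ S+|t|-r\Big).$$
Substitution shows that it preserves the two relations
$$|t|\le r\qquad\text{and}\qquad S=u^2+r-t^2/r.$$
By the first, $S$ never increases. At the end $r=\eta$, so the final value $S(u)$ lies in $[0,1]$ and in $[u^2,u^2+\eta]$. Thus, for $u,v\in[-1,1]$, the number
$$\mu(u,v)=S\Big(\frac{u+v}2\Big)-S\Big(\frac{u-v}2\Big)$$
lies in $[-1,1]$ and is within $\eta$ of $uv$. It is computed from $(1,u,v)$ in $m+k+2$ steps, during which we carry the coordinate $1$ along.

The input $(1,\bx)$ lists the monomials of degree at most $1$. In round $i=1,\dots,h$, write each monomial of degree at most $2^i$ as a product of two monomials of degree at most $2^{i-1}$, and apply $\mu$ to their approximations. These $O(1)$ products are computed in parallel. All results lie in $[-1,1]$, so the largest error $\delta_i$ after round $i$ satisfies $\delta_i\le2\delta_{i-1}+\eta$, with $\delta_0=0$. After $h(m+k+2)$ steps we have a vector $\bz$ with
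$$|\bz|_\infty\le1,\qquad|\bz-\bphi(\bx)|_\infty\le2^h\eta,$$
where $\bphi(\bx)$ lists the monomials of degree at most $2^h$.

\textit{Polynomials.} By Lemma \ref{envelope}, $(Q_\ba(\bx))_{\ba\in G}=M^2\,\Gamma\bphi(\bx)$ for a matrix $\Gamma$ with $O(1)$ columns and entries of size $O(1)$. Expand it in base $4$ as $\Gamma=\sum_{i\ge0}4^{-i}\Gamma_i$, where $\Gamma_0$ holds the integer parts and the other $\Gamma_i$ have entries in $\{0,1,2,3\}$. Let $b=\lceil(\beta+1)k\rceil$. Starting from $\by=0$, apply Horner's rule
$$(\bz,\by)\mapsto(\bz,\ \tfrac14\by+\Gamma_i\bz),\qquad i=b,b-1,\dots,0,$$
and then $k$ times the step $\by\mapsto4\by$. The result is $M^2\sum_{i\le b}4^{-i}\Gamma_i\bz$. Its coordinates differ from the values $Q_\ba(\bx)$ by $O(M^2\eta+M^24^{-b})=O(4^{-m}+M^{-\beta})$.

\textit{Maximum.} Taking maxima in pairs gives the largest of these $2^{dk}$ coordinates in $dk$ steps. It differs from $\max_\ba Q_\ba(\bx)$ by at most the largest error of a coordinate, so Lemma \ref{envelope} gives the error bound.

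The number of steps is
$$T=h(m+k+2)+(b+1)+k+dk\le h(m+2)+2+(h+\beta+d+2)k.$$
Since $h-1\le2^{h-2}<d\lor\beta$, we have $h\le d$ or $h<\beta+1$. In both cases $h\le\beta+d$, so $h+\beta+d+2\le4(\beta+d)$.
\end{proof}

The next lemma is the copying argument of \cite{B2}, carried out for both sets of weights at once.

\begin{lemma}\label{copy}
Let $g$ and $T$ be as in Lemma \ref{steps}, let $D\ge2T$ be an integer, and let $\cA$ be $\{0,\pm\frac12\}$ or $\{\pm\frac14\}$. Then $\bx\mapsto g(1,\bx)$ belongs to a class $\cF_\cA(D,\bp)$ whose hidden widths are even and $O(M^d)$. In the ternary case $O(DM^d)$ weights are nonzero.
\end{lemma}

\begin{proof}
Insert the layer $\bz=\sigma(\bz)-\sigma(-\bz)$ between consecutive steps $A_i\,\sigma(B_i\bz)$. This gives a network of depth $2T-1$ with weight matrices $B_1$, $\binom{A_1}{-A_1}$, $(B_2,\,-B_2)$, \dots, $A_T$. As $(1,\bx)\ge0$, we may put $D-2T$ identity layers in front of it.

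Put in front one more layer $\by=E(1,\bx)$, and multiply the next weight matrix on the right by $E^{-1}$. In the ternary case take $E=\frac12I$. In the binary case define $E$ by
$$y_0=\tfrac14(1+x_1+\dots+x_d),\qquad y_i=y_0-\tfrac12x_i,\quad i=1,\dots,d,$$
which is inverted by $x_i=2(y_0-y_i)$ and $1=4y_0-\sum_ix_i$. In both cases $E$ has entries in $\cA$ and $E^{-1}$ has integer entries. Also $\by\ge0$ on $[0,1]^d$, so the function is unchanged.

The depth is now $D$, and each matrix has $O(M^d)$ rows, columns and nonzero entries. All weights outside $E$ lie in $\frac12\mathbb{Z}\cap[-H,H]$ for a positive integer $H=O(1)$. Each such weight $w$ is a sum of exactly $4H$ elements of $\cA$. In the ternary case use $2|w|$ terms $\pm\frac12$ and zeros; in the binary case use $2H+2w$ terms $\frac14$ and $2H-2w$ terms $-\frac14$. Replace every hidden neuron by $4H$ identical copies, and distribute the summands of each outgoing weight among the copies. The function is again unchanged, and all weights lie in $\cA$. The hidden widths are multiplied by $4H$, and in the ternary case the number of nonzero weights is multiplied by at most $(4H)^2$.
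\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A network of depth $D$ has $D+1$ weight matrices, and $\sigma(\lambda t)=\lambda\sigma(t)$ for $\lambda>0$. So the two classes in the theorem are $\cF_{\{0,\pm1/2\}}(L+2,\bp',s')$ and $\cF_{\{\pm1/4\}}(L+5,\bp'')$. It is enough to find networks whose hidden widths are even and at most $P$. Indeed, a hidden layer can be widened by pairs of identical neurons with opposite outgoing weights, all new weights being zero in the ternary case. Networks made only of such pairs show that the zero function is available in both cases.

Fix $c=c(\beta,d,K)\ge1\lor K^{-1}$ such that the two bounds of Lemma \ref{copy} are at most $cM^d$ and $cDM^d$. If $N<2^dc$, take $f_1=f_2=0$; the error is at most $K=O(N^{-\beta/d})$.

Otherwise let $k\ge1$ be the largest integer for which $M=2^k$ satisfies $cM^d\le N$. Then $M^{-\beta}=O(N^{-\beta/d})$, so the function $g$ of Lemma \ref{steps} has the required accuracy. Moreover $M^{\beta+d}\le(N/c)^{\beta+d}\le KN^{\beta+d}$, and hence
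$$2T\le4+2h(m+2)+8\log_2M^{\beta+d}\le L.$$
Apply Lemma \ref{copy} with $D=L+2$ in the ternary case and $D=L+5$ in the binary case. The hidden widths are even and at most $N\le P$, and the ternary network has at most $(L+2)N\le s$ nonzero weights.
\end{proof}

\begin{proof}[Proof of Corollary \ref{reg}]
We use the following case of \cite[Lemma 4]{SH}. If $f_0$ and all members of a finite class $\cG$ with $\operatorname{card}\cG\ge3$ are bounded in absolute value by $K\ge1$, then the least squares estimator $\hat f$ over $\cG$ satisfies
$$\mathbb{E}\big[(\hat f(\bX)-f_0(\bX))^2\big]\le4\min_{f\in\cG}\|f-f_0\|_\infty^2+4K^2\,\frac{18\log_2\operatorname{card}\cG+72}{n}.$$
Take $\cG=\cG_n$. Truncation does not increase the distance to $f_0$, so the first term is $O(n^{-2\beta/(2\beta+d)})$ by Theorem \ref{main}. A network is determined by the signs and positions of its $O(LP)$ nonzero weights, and there are at most $(L+3)(4P)^2$ positions. Since $L=O(\log n)$ and $P=O(n^{d/(2\beta+d)})$, we get $\log_2\operatorname{card}\cG_n=O(n^{d/(2\beta+d)}\log^2n)$, and the bound follows.
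\end{proof}

\end{document}
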